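# Implicit Updates Make Structured Hinge Losses Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass and structured hinge losses are Fisher inconsistent for most costs. We ask whether their implicit updates inherit this defect, and show that they need not. For every cost of negative type, a matched label kernel and a step size above a threshold make the expected update vanish exactly when the scores equal minus the conditional risks, up to a constant. This covers the Hamming, Kendall, Jaccard and $F_1$ costs, and the threshold is sharp. Conversely, if a cost with a transitive symmetry group is not of negative type, then no invariant monotone convex surrogate is consistent under argmax prediction. Among such costs, implicit hinge updates therefore succeed whenever any surrogate of this kind does.

**Keywords:** Implicit Updates, Fisher Consistency, Structured Prediction, Label Kernels, Negative Type.

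## 1. Introduction

An online structured learner receives an instance $x_t$, scores every label in a finite set $\mathcal Y$, and predicts a label of top score. Predicting $z$ when the truth is $y$ costs $\delta(y,z)$. We assume that the matrix $\delta$ is symmetric, zero on the diagonal and positive elsewhere.

We use product kernels $k(x,x')\langle\psi_y,\psi_{y'}\rangle$ with $k(x,x)=1$. A hypothesis $f$ then assigns to $x$ a vector $s=f(x)$, and label $z$ has score $\langle s,\psi_z\rangle$. Only score differences matter, so we take $s$ in the span $E$ of the vectors $\psi_y-\psi_z$ and translate the $\psi_y$ freely. The graph structured hinge loss is

$$L_y(s)=\max_{z\in\mathcal Y}\big[\delta(y,z)+\langle s,\psi_z-\psi_y\rangle\big].\tag{1}$$

The algorithm ILK of Vishwanathan and Cheng (see also Cheng et al., 2006) takes $f_{t+1}$ to minimize $\frac12\|f-f_t\|_{\mathcal H}^2+\eta L_{y_t}(f(x_t))$ over the reproducing kernel Hilbert space $\mathcal H$. We always mean the exact minimizer, which is

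$$f_{t+1}=f_t+k(x_t,\cdot)\,\alpha_{y_t}(f_t(x_t)),\qquad \alpha_y(s)=\arg\min_{\alpha}\ \tfrac12|\alpha|^2+\eta L_y(s+\alpha).\tag{2}$$

Suppose the label at $x$ has distribution $\pi$. The risk of predicting $z$ is $r_z(\pi)=(\delta\pi)_z$, and the labels of least risk are the *Bayes labels*. Call $s$ a *rest point* for $\pi$ if $\sum_y\pi_y\alpha_y(s)=0$. We say that ILK is *consistent* if, for every $\pi$ of full support, every top label of every rest point is Bayes. Distributions without full support are treated in Section 4.

For explicit updates the rest points are the minimizers of the expected hinge loss, whatever the step size and the metric on the scores, and these minimizers are usually inconsistent. Vishwanathan and Cheng motivate ILK as a way to minimize the same loss. But the rest points of (2) depend on both the step size and the label kernel. Can these be chosen so that ILK is consistent although its loss is not?

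### 1.1 Paper Contributions

A cost is of *negative type* if $v^\top\delta v\le0$ whenever $\sum_yv_y=0$. By a theorem of Schoenberg (1935), this holds if and only if $\delta$ is a squared Euclidean distance.

We show that every positive step size repairs both multiclass hinge losses (Proposition 1). Structured costs of negative type are handled by a matched kernel and a large enough step (Theorem 3). The kernel and the step threshold are both needed, in the senses of Theorems 4 and 5. Theorem 7 is an impossibility result for a wide class of convex surrogates, and shows that negative type is the exact boundary among costs with transitive symmetry. Theorem 9 gives a risk bound that does not depend on the number of labels.

For comparison, the loss (1) itself can be consistent only if $\delta$ is a metric in which every three labels have a median (Nowak-Vila et al., 2022). This excludes the 0–1, Kendall and $F_1$ costs.

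## 2. Rest Points of Implicit Updates

Let $S_y(s)$ be the minimum value in (2). By duality it is the dual progress made by one step of ILK. As a Moreau envelope, $S_y$ is convex and continuously differentiable, with $\nabla S_y=-\alpha_y$ (Moreau, 1965). The rest points for $\pi$ are therefore the minimizers of

$$R_\pi(s)=\sum_y\pi_yS_y(s).$$

We write $\Delta$ for the set of distributions on $\mathcal Y$, $e_y$ for its vertices, and $\psi_q=\sum_zq(z)\psi_z$. The convex hull of the $\psi_z$ is $P$, and $\Pi_C$ is Euclidean projection onto $C$.

### 2.1 Multiclass Hinge Loss

Take the decomposing kernel $\psi_y=e_y$ and a margin $\rho>0$. The additive loss is $\sum_{z\ne y}(\rho+s_z-s_y)_+$, and the maximum loss is $\max_{z\neq y}(\rho+s_z-s_y)_+$. Both are inconsistent for the 0–1 cost when $|\mathcal Y|\ge3$.

**Proposition 1** *For either loss and every $\eta>0$, each rest point satisfies $s_a>s_b$ whenever $\pi_a>\pi_b$. Hence ILK is consistent for the 0–1 cost.*

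**Proof** Since $-\alpha_y\in\eta\,\partial L_y(s+\alpha_y)$, we have $\alpha_y=\sum_{z\ne y}\gamma_{y,z}(e_y-e_z)$ with $\gamma_{y,z}\ge0$. So $S_y$ is nonincreasing in $s_y$ and nondecreasing in the other coordinates.

Suppose a rest point has $s_a\le s_b$, and let $s'$ be $s$ with these two coordinates swapped. By symmetry,
$$R_\pi(s')-R_\pi(s)=(\pi_a-\pi_b)\big(S_a(s')-S_a(s)\big)\le0.$$
Thus $(s+s')/2$ is also a rest point, and we may assume $s_a=s_b$. Symmetry now gives
$$0=\sum_y\pi_y\langle\alpha_y,e_a-e_b\rangle=(\pi_a-\pi_b)\Big(\gamma_{a,b}+\sum_{z\ne a}\gamma_{a,z}\Big).$$
So $\alpha_a=0$, which means that $s$ minimizes $L_a$. But $L_a(s)\ge\rho>0=\min L_a$. ∎

### 2.2 Graph Structured Hinge Loss

We call the label kernel *matched with margin* $\rho$ if the $\psi_y$ lie on a sphere and

$$\delta(y,z)=\tfrac\rho2|\psi_y-\psi_z|^2.\tag{3}$$

We then translate the $\psi_y$ so that they lie in $E$ and have equal norms.

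**Lemma 2** *For a matched kernel and every $\eta>0$,*

$$\alpha_y(s)=-\Pi_{\eta(P-\psi_y)}(s-\rho\psi_y).\tag{4}$$

*If $\eta\ge\rho$, then*

$$\tfrac12|\Pi_{\rho P}(s)-\rho\psi_y|^2\le S_y(s)\le\tfrac12|s-\rho\psi_y|^2.\tag{5}$$

**Proof** Equal norms turn (3) into $\delta(y,z)=-\rho\langle\psi_y,\psi_z-\psi_y\rangle$. Hence

$$L_y(s)=\max_{u\in P-\psi_y}\langle s-\rho\psi_y,u\rangle.\tag{6}$$

Substitute this into (2) and exchange the minimum and the maximum. The inner minimum is at $\alpha=-u$, so
$$S_y(s)=\max_{u\in\eta(P-\psi_y)}\ \langle s-\rho\psi_y,u\rangle-\tfrac12|u|^2.$$
This proves (4), and dropping the constraint on $u$ gives the upper bound.

The convex set $P-\psi_y$ contains $0$. For $\eta\ge\rho$ we may therefore choose $u=\bar s-\rho\psi_y$, where $\bar s=\Pi_{\rho P}(s)$. Its value is $\langle s-\bar s,u\rangle+\frac12|u|^2$, and the first term is nonnegative because $\rho\psi_y\in\rho P$. ∎

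**Theorem 3** *Let the label kernel be matched with margin $\rho$, and let $\eta\ge\rho$. For every $\pi$ of full support, the unique rest point is $s=\rho\psi_\pi$, and*

$$\langle s,\psi_z\rangle=\mathrm{const}-r_z(\pi)\qquad\text{for all }z.\tag{7}$$

*In particular, ILK is consistent.*

**Proof** The two bounds in (5) coincide on $\rho P$, so there $R_\pi(s)=\frac12|s-\rho\psi_\pi|^2+\mathrm{const}$. The point $\rho\psi_\pi$ is interior to $\rho P$. It is thus a strict local minimizer of the convex function $R_\pi$, and hence its only minimizer. Finally, $\rho\langle\psi_\pi,\psi_z\rangle=\rho|\psi_z|^2-r_z(\pi)$. ∎

The sphere condition serves only to let ILK start from $f_0=0$. For an arbitrary cost of negative type, choose $\psi$ satisfying (3) and add the fixed offset $-\frac\rho2|\psi_z|^2$ to the score of $z$. Then (6) holds again, so Lemma 2 and Theorem 3 hold for the offset scores.

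No offset is needed when $\delta=c-K$ for a constant $c$ and a positive semidefinite kernel $K$. Sign encodings give such a kernel for weighted Hamming distance on any set of structures, and so for Kendall's distance and for tree distances. The Jaccard similarity is also positive semidefinite (Gower, 1971). So is the $F_1$ score,
$$F_1(A,B)=\frac{2|A\cap B|}{|A|+|B|}=2|A\cap B|\int_0^\infty e^{-t|A|}e^{-t|B|}\,dt.$$
This last example shows that the step threshold cannot be lowered.

**Theorem 4** *Let the labels be the nonempty subsets of $\{1,\dots,n\}$, $n\ge2$, with cost $1-F_1$ and label kernel $F_1$. Then ILK is consistent if and only if $\eta\ge1$.*

Sufficiency is Theorem 3 with $\rho=1$. Necessity is proved in Appendix A.

## 3. Necessary Conditions

We first use the dual variables to constrain the kernel and the step size. We then ask which costs can be handled at all.

### 3.1 The Kernel and the Step Size

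For the loss (1) and any label kernel, optimality in (2) means that $\alpha_y=\eta(\psi_y-\psi_{q_y})$, where $q_y\in\Delta$ is supported on the maximizers of
$$z\mapsto\delta(y,z)+\langle s+\alpha_y,\psi_z\rangle.$$
Let $\sigma_y(z)\ge0$ be the amount by which $z$ falls short of this maximum. At a rest point the $\alpha_y$ average to zero, so

$$\bar\sigma(z):=\sum_y\pi_y\sigma_y(z)=\mathrm{const}-r_z(\pi)-\langle s,\psi_z\rangle.\tag{8}$$

**Theorem 5** *Let the $\psi_y$ be affinely independent, and put $\rho_{ab}=2\delta(a,b)/|\psi_a-\psi_b|^2$.*

*(i) If every $\pi$ of full support has a rest point satisfying (7), then the kernel is matched with a margin $\rho\le\eta$.*

*(ii) Suppose that $\eta\ge\max\rho_{ab}$ and that every triple of labels has a unique cheapest pair. If, for every $\pi$ of full support, rest points give labels of smaller risk larger scores, then the kernel is matched.*

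**Proof** Affinely independent points lie on a sphere, so the kernel is matched once all $\rho_{ab}$ are equal.

Consider a rest point for $\pi=(1-p)e_a+pe_b$ with $0<p<1$. Affine independence gives $(1-p)q_a+pq_b=\pi$. Hence $q_a$ and $q_b$ are supported on $\{a,b\}$, and for some $\beta\ge0$,
$$q_a(b)=p\beta/\eta,\qquad q_b(a)=(1-p)\beta/\eta,\qquad\alpha_a-\alpha_b=\beta(\psi_a-\psi_b).$$
If $\beta=0$ then $L_a(s)=L_b(s)=0$, contradicting $L_a+L_b\ge2\delta(a,b)$. So $\beta>0$ and $\sigma_a(b)=\sigma_b(a)=0$.

For a label $c$, put
$$G=\langle\psi_b-\psi_a,\psi_c-\psi_a\rangle,\qquad g=\delta(a,b)+\delta(a,c)-\delta(b,c).$$
The definition of the slacks gives

$$\sigma_a(c)-\sigma_a(a)-\sigma_b(c)=\beta G-g.\tag{9}$$

Taking $c=b$ shows that $\beta\le\rho_{ab}$, with equality if $\sigma_a(a)=\sigma_b(b)=0$.

(i) The vector $s$ determined by (7) is linear in $\pi$, so by continuity it is a rest point for every $\pi\in\Delta$. For $p<1/2$ we have $q_a(b)\le p/(1-p)<1$. Hence $\sigma_a(a)=0$ and $\bar\sigma(a)=0$. By (7) and (8), $\bar\sigma$ is constant, so all slacks in (9) vanish. Thus $\beta=\rho_{ab}$ and $\rho_{ab}G=g$.

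Exchanging $b$ and $c$ gives $\rho_{ac}G=g$. So $\rho_{ab}=\rho_{ac}$ unless the angle at $\psi_a$ is right. A triangle has at most one right angle, and therefore all $\rho_{ab}$ agree. Letting $p\to0$ in $q_b(a)\le1$ gives $\rho_{ab}\le\eta$.

(ii) Now $\beta\le\eta$, so for every $p$ we have $q_a(a),q_b(b)>0$. Hence $\beta=\rho_{ab}$ and $\bar\sigma(a)=0$. Let $\{b,c\}$ be the cheapest pair of a triple $\{a,b,c\}$. Then $r_c-r_a=\delta(a,c)-pg$ changes sign at some $p^*\in(0,1)$.

Rest points of full-support distributions are uniformly bounded. Indeed, every $z$ lies in the support of some $q_y$, which puts its score within a constant of the top score. For $p>p^*$ we may therefore pass to a limit of such rest points, and obtain one for $\pi$ at which $c$ scores at least as high as $a$. By (8) and (9),
$$\min(p,1-p)\,|\rho_{ab}G-g|\le\bar\sigma(c)\le r_a-r_c.$$
Letting $p\downarrow p^*$ gives $\rho_{ab}G=g$, and likewise $\rho_{ac}G=g$. Since $g>0$, we get $\rho_{ab}=\rho_{ac}$. The law of cosines then gives the same value for $\rho_{bc}$. ∎

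### 3.2 The Cost

A *surrogate* is now any family of convex functions $S_y:E\to[0,\infty)$ whose sum has bounded sublevel sets. For a positive vector $\pi$, the set $\Gamma(\pi)$ of minimizers of $R_\pi$ is nonempty, compact and convex. The map $\Gamma$ is locally bounded and has a closed graph. Consistency is defined as before, with $\Gamma(\pi)$ as the set of rest points.

We call the surrogate *monotone* if ranking the true label first is never worse than expressing no preference:

$$y\text{ is a top label of }s\quad\Longrightarrow\quad S_y(s)\le S_y(0).\tag{10}$$

The additive, maximum, margin-rescaled and slack-rescaled hinge losses are monotone surrogates, as is the conditional random field loss. So are their envelopes in (2), for every label kernel and step size. Indeed, if $y$ is a top label of $s$, then $L_y(s+\alpha)\le L_y(\alpha)$ for all $\alpha$. Sublevel sets remain bounded because $S_y-\eta L_y$ is bounded for Lipschitz $L_y$.

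The following lemma transfers ties among risks to ties among scores.

**Lemma 6** *Consider a consistent surrogate, a distribution $\pi$, and $0\le\tau<\min_y\pi_y$. Suppose $w\in\Delta$ is supported on the Bayes labels of $\pi-\tau w$. Then there are $w'\in\Delta$ and $s\in\Gamma(\pi-\tau w')$ such that $\delta w'=\delta w$ and $w'$ is supported on the top labels of $s$.*

**Proof** Let $W=\{w'\in\Delta:\delta w'=\delta w\}$. Let $U\subset\mathbb R^{\mathcal Y}$ be the closed ball about $0$ of radius $\varepsilon$, where $0<\varepsilon<\min_y\pi_y-\tau$. For $v\in U$ and $w'\in\Delta$, the vector
$$\pi(v,w')=\pi-\tau\,\Pi_W(w')+v$$
is positive, and all the sets $\Gamma(\pi(v,w'))$ lie in one closed ball $F\subset E$.

On $U\times F\times\Delta$, consider the correspondence
$$(v,s,w')\ \mapsto\ \arg\max_{u\in U}\langle u,\delta(w'-w)\rangle\ \times\ \Gamma(\pi(v,w'))\ \times\ \arg\max_{q\in\Delta}\langle s,\psi_q\rangle.$$
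It maps a compact convex set into itself, with nonempty convex values and a closed graph. By the theorem of Kakutani (1941), it has a fixed point $(v,s,w')$.

Put $\bar\pi=\pi-\tau w$. The risk vector of $\pi(v,w')$ is $\delta(\bar\pi+v)$, and by consistency $w'$ is supported on its smallest entries. By hypothesis, $w$ is supported on the smallest entries of $\delta\bar\pi$. Therefore
$$\langle\delta(\bar\pi+v),w'-w\rangle\le0\le\langle\delta\bar\pi,w'-w\rangle.$$
Subtracting gives $\varepsilon|\delta(w'-w)|=\langle v,\delta(w'-w)\rangle\le0$. So $w'\in W$ and $s\in\Gamma(\pi-\tau w'+v)$. Now let $\varepsilon\to0$ along a subsequence on which $(s,w')$ converges. ∎

A group of permutations of $\mathcal Y$ that preserves the label kernel acts orthogonally on $E$. We call a surrogate *invariant* under such a group if $S_{hy}(hs)=S_y(s)$ for all its elements $h$.

**Theorem 7** *Suppose a monotone surrogate is consistent for $\delta$. Then $\delta$ is of negative type in each of the following cases:*

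*(a) $0\in\Gamma(\pi)$ for some $\pi$ of full support;*

*(b) the surrogate is invariant under a group acting transitively on $\mathcal Y$;*

*(c) $\delta$ is nonsingular, and some $\pi$ of full support gives all labels the same risk.*

**Proof** (a) All labels are top labels of $0$, so consistency gives $\delta\pi=c\mathbf 1$ for some $c$. Suppose $\delta$ is not of negative type. Let $w$ maximize $w^\top\delta w$ over $\Delta$, with value $M$. For $v$ summing to zero we have $(\pi+v)^\top\delta(\pi+v)=c+v^\top\delta v$, so $M>c$.

First-order optimality gives $(\delta w)_z\le M$, with equality on the support of $w$. Fix $0<\tau<\min_y\pi_y$. The risk vector of $\pi-\tau w$ is $c\mathbf 1-\tau\delta w$, so $w$ is supported on its Bayes labels. In words, the labels that have lost probability are now optimal predictions.

Take $w'$ and $s$ from Lemma 6, and put $\pi'=\pi-\tau w'$. Then
$$R_{\pi'}(0)-R_{\pi'}(s)=\big[R_\pi(0)-R_\pi(s)\big]+\tau\sum_zw'_z\big[S_z(s)-S_z(0)\big]\le0,$$
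by $0\in\Gamma(\pi)$ and (10). Hence $0\in\Gamma(\pi')$, and consistency makes $\delta\pi'$ constant. So $\delta w=\delta w'$ is constant. But then $M=w^\top\delta w=\pi^\top\delta w=c$, a contradiction.

(b) Let $\pi$ be uniform, and average an element of $\Gamma(\pi)$ over the group. The average is a minimizer with constant scores, so it is $0$ and (a) applies.

(c) Apply Lemma 6 with $\tau=0$ and $w=\pi$. Nonsingularity gives $w'=\pi$. Every label is then a top label of $s$, so $s=0$ and (a) applies. ∎

**Corollary 8** *Let $\delta$ be invariant under a transitive group. The following are equivalent:*

1. *$\delta$ is of negative type.*
2. *ILK with the loss (1) is consistent for some invariant label kernel and some step size.*
3. *Some invariant monotone surrogate is consistent.*

*For costs as in Theorem 7(c), the equivalence holds without any invariance assumption.*

**Proof** We have seen that 2 implies 3, and Theorem 7 shows that 3 implies 1. Assume 1, and let $\pi$ equalize the risks; in the transitive case take $\pi$ uniform. Choose $\psi$ satisfying (3) with $\rho=1$ and $\psi_\pi=0$. Then $r_z(\pi)=\frac12|\psi_z|^2+\mathrm{const}$, so the norms are equal. The kernel is thus matched. It equals a constant minus $\delta$, so it has all the symmetries of $\delta$. Theorem 3 gives 2. ∎

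For example, consider permutations of $n\ge3$ items. If the cost is the least number of *adjacent* swaps between two permutations (Kendall), ILK can be made consistent. If it is the least number of *arbitrary* swaps (Cayley), no invariant monotone surrogate is consistent. Indeed, let $v$ be the sign on the six permutations of three fixed items, and zero elsewhere. Then $v^\top\delta v=24-18>0$.

## 4. Risk Bounds

On noisy data the iterates of ILK fluctuate. The usual remedy is to shrink $\eta$, but by Theorem 4 this can destroy consistency. We instead shorten the step after computing it:

$$f_0=0,\qquad f_{t+1}=f_t+\omega\,k(x_t,\cdot)\,\alpha_{y_t}(f_t(x_t)),\qquad0<\omega<1.\tag{11}$$

When no instance repeats, this makes the same predictions as unmodified ILK with instance kernel $\omega k(x,x')+(1-\omega)I_{x=x'}$.

**Theorem 9** *Let the examples be i.i.d., the label kernel matched with margin $1$, and $\eta\ge1$. Put $\mu(x)=\mathbb E[\psi_y\mid x]$, $D=\max\delta$, and $\bar f=\frac1T\sum_{t<T}f_t$. Predict a top label of $\Pi_P(\bar f(x))$. The expected excess $\mathcal E$ of its cost over the Bayes risk satisfies*
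$$\mathcal E^2\le\frac{2D}{1-\omega}\left[\omega D+\inf_{g\in\mathcal H}\Big(\|g-\mu\|_{L^2}^2+\frac{\|g\|_{\mathcal H}^2}{\omega T}\Big)\right].$$
*In particular, $\mathcal E\to0$ if $\mathcal H$ is dense in $L^2$, $\omega\to0$ and $\omega T\to\infty$. If almost every conditional label distribution has full support, this convergence also holds without the projection.*

**Proof** The definition of $S_y$ gives $|\alpha_y|^2\le2S_y$. Together with convexity, this yields
$$\|f_{t+1}-g\|_{\mathcal H}^2\le\|f_t-g\|_{\mathcal H}^2-2\omega(1-\omega)S_{y_t}(f_t(x_t))+2\omega S_{y_t}(g(x_t)).$$
Put $V=\mathbb E|\psi_y-\mu(x)|^2$. This is the expected cost between two conditionally independent labels, so $V\le D$. Sum over $t$, take expectations, and apply Jensen's inequality and both sides of (5):

$$\mathbb E|\Pi_P\bar f-\mu|^2\le2\,\mathbb ES_y(\bar f(x))-V\le\frac{\omega V+\|g-\mu\|_{L^2}^2+\|g\|_{\mathcal H}^2/(\omega T)}{1-\omega}.\tag{12}$$

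If $z$ is a top label of a vector $u$ and $b$ is Bayes, then
$$r_z-r_b=\langle\mu,\psi_b-\psi_z\rangle\le\langle\mu-u,\psi_b-\psi_z\rangle\le\sqrt{2D}\,|\mu-u|.$$
Taking $u=\Pi_P(\bar f(x))$ proves the bound.

For the last claim, let $\pi(x)$ be the conditional label distribution. The middle term of (12) is twice the expectation of $R_{\pi(x)}(\bar f(x))-R_{\pi(x)}(\mu(x))$. By Theorem 3, $\mu(x)$ is the unique minimizer of the convex function $R_{\pi(x)}$. Hence $\bar f(x)\to\mu(x)$ in probability. Take $u=\bar f(x)$ and use bounded convergence. ∎

## 5. Related Work

The inconsistency of multiclass hinge losses was studied by Zhang (2004a), Tewari and Bartlett (2007) and Liu (2007). The swap in Proposition 1 is Zhang's device for order-preserving losses. The closest work on the structured loss is Nowak-Vila et al. (2022), who prove the necessary condition quoted in Section 1.1 and establish consistency for tree distances. They and Nowak-Vila et al. (2020) obtain wider guarantees by redesigning the loss. We keep the loss (1) and change how its update is computed.

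That stochastic proximal steps are gradient steps on Moreau envelopes is standard; see Patrascu and Necoara (2018). Smoothed multiclass hinge losses appear in Shalev-Shwartz and Zhang (2016) and Lapin et al. (2018).

At $\eta=\rho=1$, formula (4) becomes $\alpha_y=\psi_y-\Pi_P(s)$. This is the negative gradient of the sparsemax and SparseMAP losses (Martins and Astudillo, 2016; Niculae et al., 2018), whose binary case is known to be a smoothed hinge loss. Blondel (2019) proved these projection losses consistent under calibrated decoding and bounded them by the square loss. The square loss was itself shown to be consistent by Ciliberto et al. (2016). Our contribution in Lemma 2 is that the envelope of the structured hinge loss lies between these two losses for all $\eta\ge\rho$. Given that, Theorem 9 follows the usual gradient descent analysis (Zhang, 2004b), and we claim no better rate than those losses enjoy.

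Earlier impossibility results for convex surrogates restrict the dimension of the scores (Ramaswamy and Agarwal, 2016) or use one score per ranked item (Duchi et al., 2010; Calauzènes et al., 2012). Theorem 7 allows a separate score for every label and assumes (10) instead. It uses the requirement that *all* minimizers predict correctly, including when Bayes labels tie. It therefore does not conflict with guarantees for a selected minimizer or for another decoder. Lemma 6 is in the spirit of the fixed point proof of the KKMS theorem by Shapley and Vohra (1991).

## 6. Outlook and Discussion

For implicit updates, the step size and the label kernel determine which decision rule is learned, as well as how quickly. For costs of negative type, our results suggest building the label kernel from the cost, keeping $\eta\ge\rho$, and controlling noise by damping. Each update is then one projection onto the marginal polytope.

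Two cases are left open. We have not characterized consistency for costs outside Corollary 8. Nor have we determined, for a general matched kernel, which step sizes below $\rho$ are consistent. Proposition 1 and Theorem 4 show that the answer can be all of them or none.

## References

M. Blondel. Structured prediction with projection oracles. *NeurIPS*, 2019.

C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NIPS*, 2012.

L. Cheng, S. V. N. Vishwanathan, D. Schuurmans, S. Wang, and T. Caelli. Implicit online learning with kernels. *NIPS*, 2006.

C. Ciliberto, L. Rosasco, and A. Rudi. A consistent regularization approach for structured prediction. *NIPS*, 2016.

J. Duchi, L. Mackey, and M. Jordan. On the consistency of ranking algorithms. *ICML*, 2010.

J. C. Gower. A general coefficient of similarity and some of its properties. *Biometrics*, 27, 1971.

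S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8, 1941.

M. Lapin, M. Hein, and B. Schiele. Analysis and optimization of loss functions for multiclass, top-k, and multilabel classification. *IEEE TPAMI*, 40, 2018.

Y. Liu. Fisher consistency of multicategory support vector machines. *AISTATS*, 2007.

A. Martins and R. Astudillo. From softmax to sparsemax. *ICML*, 2016.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

V. Niculae, A. Martins, M. Blondel, and C. Cardie. SparseMAP: Differentiable sparse structured inference. *ICML*, 2018.

A. Nowak-Vila, F. Bach, and A. Rudi. Consistent structured prediction with max-min margin Markov networks. *ICML*, 2020.

A. Nowak-Vila, A. Rudi, and F. Bach. On the consistency of max-margin losses. *AISTATS*, 2022.

A. Patrascu and I. Necoara. Nonasymptotic convergence of stochastic proximal point methods for constrained convex optimization. *JMLR*, 18, 2018.

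H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

I. J. Schoenberg. Remarks to Maurice Fréchet's article. *Ann. Math.*, 36, 1935.

S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Math. Program.*, 155, 2016.

L. Shapley and R. Vohra. On Kakutani's fixed point theorem, the K-K-M-S theorem and the core of a balanced game. *Economic Theory*, 1, 1991.

A. Tewari and P. Bartlett. On the consistency of multiclass classification methods. *JMLR*, 8, 2007.

S. V. N. Vishwanathan and L. Cheng. Implicit online learning with kernels. Manuscript.

T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 5, 2004a.

T. Zhang. Solving large scale linear prediction problems using stochastic gradient descent algorithms. *ICML*, 2004b.

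## Appendix A. Small Steps for the $F_1$ Cost

We prove that ILK is inconsistent in the setting of Theorem 4 when $\eta<1$. Put $\theta=1/\eta-1>0$.

### A.1 Two Items

The labels are $a=\{1\}$, $b=\{2\}$ and $c=\{1,2\}$, with $\delta(a,b)=1$ and $\delta(a,c)=\delta(b,c)=1/3$. So $P$ is an isosceles triangle with an angle of $120^\circ$ at $\psi_c$, and

$$3\big(r_c(\pi)-r_a(\pi)\big)=\pi_a-2\pi_b-\pi_c.\tag{13}$$

We choose the rest point first and the distribution afterwards. For $q\in\Delta$ of full support, let $\nu=\eta q+(1-\eta)e_a$ and $s=\psi_\nu$. The scores of $s$ are $\mathrm{const}-r_z(\nu)$. By (4),
$$\psi_{q_y}=\Pi_P(u_y),\qquad u_y=\psi_q+\theta(\psi_a-\psi_y).$$
Moreover $s+\alpha_y=\psi_y+\eta n_y$, where $n_y=u_y-\Pi_P(u_y)$. So $\sigma_y(z)=0$ exactly when $\psi_z$ maximizes $\langle n_y,\cdot\rangle$ on $P$.

We claim that $q_y(a)>0$ for all $y$. A point projecting to the open edge $bc$, or to the obtuse vertex $\psi_c$, has nonpositive barycentric coordinate at $a$. A point $u$ projecting to $\psi_b$ has $\langle u-\psi_b,\psi_a-\psi_b\rangle\le0$. Both quantities are positive for $u_y$, which proves the claim.

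Since also $q_a=q$, the stochastic matrix with rows $q_y$ is irreducible. Its stationary distribution $\pi$ has full support, depends continuously on $q$, and has $s$ as a rest point. This rest point is unique, because $u_a$ is interior to $P$ and so $S_a$ is strictly convex near $s$. The claim also gives $\bar\sigma(a)=0$.

We now choose $q$ so that $a$ is the only top label although $r_c(\pi)<r_a(\pi)$.

*Case $\eta>1/3$.* Take $\nu=(\frac23-\varepsilon,\frac13-2\varepsilon,3\varepsilon)$. For small $\varepsilon>0$, the corresponding $q$ has full support and $q(c)<\theta$. By (13), $a$ and $c$ have equal scores, above that of $b$.

The $c$-coordinate of $u_c$ is negative, so $n_c\neq0$. If $\sigma_c(c)$ were zero, $n_c$ would be an outer normal of the edge $ac$, and $u_c$ would have negative $b$-coordinate. But that coordinate is $q(b)>0$. Hence $\bar\sigma(c)>0$, and (8) gives $r_c(\pi)<r_a(\pi)$. Moving $q$ slightly toward $e_a$ preserves this inequality and makes $a$ the only top label.

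*Case $\eta\le1/3$.* Here $\nu_a>2/3$, so $a$ is the only top label for every $q$. Let $q\to e_b$. Then $q_a\to e_b$, and $q_b\to e_a$ because $\theta\ge2$. The argument for the claim shows that $q_c(a)$ remains positive in the limit. Hence $\pi\to(\frac12,\frac12,0)$, where $r_c=\frac13<\frac12=r_a$.

### A.2 More Items

Let $\pi$ and $s$ be as above, with $\pi$ now a distribution on all labels supported on $F=\{a,b,c\}$. Every label outside $F$ has strictly larger risk than some label in $F$. So all Bayes labels of distributions near $\pi$ lie in $\{b,c\}$.

Define $R^F_\pi\le R_\pi$ by restricting the maximum in (1) to $F$. It depends only on score differences within $F$, and is the objective of Section A.1. The function $v=\sum_{i\ge3}F_1(\{i\},\cdot)$ is an attainable score vector that vanishes on $F$ and is positive elsewhere. Subtracting a large multiple of $v$ from the scores of $s$ shows that $\min R_\pi=\min R_\pi^F$.

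Mix $\pi$ with weight $\varepsilon$ of the uniform distribution to get $\pi^\varepsilon$, and let $s^\varepsilon$ be a rest point for $\pi^\varepsilon$. Then
$$(1-\varepsilon)R^F_\pi(s^\varepsilon)\le R_{\pi^\varepsilon}(s^\varepsilon)\le\min R_\pi^F+O(\varepsilon).$$
By the uniqueness in Section A.1, the score differences of $s^\varepsilon$ within $F$ converge to those of $s$. For small $\varepsilon$, label $a$ therefore outscores both $b$ and $c$, and no top label of $s^\varepsilon$ is Bayes. ∎
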